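# A SHORT PROOF OF ZHAO'S EXPONENTIAL BOUND FOR KERNEL ESTIMATES OF REGRESSION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $Y$ is bounded and that $X$ has a density on $R^r$. Let $Q_n$ be the kernel estimate of $Q(x)=E(Y|X=x)$ from $n$ i.i.d. observations, with a probability density as kernel and with bandwidths satisfying $h\to0$ and $nh^r\to\infty$. We give a short proof of Zhao's theorem that, for large $n$, the mean absolute error of $Q_n$ given the sample exceeds a fixed positive level with exponentially small probability. The proof rests on continuity of translation in $L_1$ and Hoeffding's inequality for i.i.d. sums. It allows unbounded kernels and does not need Zhao's lower bound on the kernel.

## 1. INTRODUCTION

Consider a random vector $(X,Y)$ in $R^r\times R$ with $Y$ bounded, and a sample $(X_1,Y_1),\ldots,(X_n,Y_n)$ of independent copies of it. Given a probability density $K$ on $R^r$ and numbers $h=h_n>0$, the estimate of $Q(x)=E(Y|X=x)$ due to Nadaraya (1964) and Watson (1964) is

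$$Q_n(x)=\sum_{i=1}^n K\Big(\frac{X_i-x}{h}\Big)Y_i\Big/\sum_{i=1}^n K\Big(\frac{X_i-x}{h}\Big). \tag{1}$$

Where the denominator vanishes, $Q_n(x)$ is the average of the $Y_i$. Writing $F$ for the law of $X$, we measure the error by

$$D(Q_n)=\int|Q_n(x)-Q(x)|\,F(dx).$$

Devroye and Wagner (1980) obtained $D(Q_n)\to0$ a.s. when $F$ has a density, under restrictions on $K$ and $h$. Zhao (1985) obtained an exponential bound under conditions (i)–(iii) below, for every $K$ that is bounded away from zero near the origin. Devroye and Krzyżak (1989) later allowed an arbitrary $F$. Their regularity condition forces $K$ to be bounded, so neither of the last two results contains the other.

We prove Zhao's theorem in the following form.

**Theorem.** *Let $K$ in (1) be any probability density on $R^r$, and assume that*

*(i) $|Y|\le M$ for a constant $M>0$;*

*(ii) $F$ has a density $f$;*

*(iii) $h\to0$ and $nh^r\to\infty$.*

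*For every $\varepsilon>0$ and every $c\in(0,\varepsilon^2/(8M^2))$ there is an $n_0$ such that*

$$P\{D(Q_n)\ge\varepsilon\}\le e^{-cn},\qquad n\ge n_0. \tag{2}$$

The restriction to large $n$ is implicit in Zhao's statement and is used in his proof. It is unavoidable: if $Y$ is a fair random sign independent of $X$, then $D(Q_1)=1$. By decreasing $c$, one extends (2) to every $n$ for which its left side is less than one.

Zhao's proof controls the denominator of (1) by the Besicovitch covering lemma. It then approximates $K$ by step functions, Poissonizes the sample, and applies a differentiation theorem.

The shortest route we know through later work treats the numerator and denominator as kernel estimates in $L_1$. Besides the bias estimate, it needs two probabilistic arguments. First, McDiarmid's (1989) martingale inequality concentrates the error about its mean, as in Devroye (1991). Second, the mean is shown to tend to zero by replacing $K$ with a bounded kernel, restricting to a bounded region, and integrating a pointwise variance bound; see Devroye and Lugosi (2001) for the density case. That route also yields the Theorem as stated, so our contribution is the proof.

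We replace both arguments by one union bound over i.i.d. sums. Moving an observation by a small fraction of $h$ barely changes its kernel in $L_1$. The triangle inequality therefore bounds the random part of the error, for every sample, by the error of a histogram with $o(n)$ cells plus a small constant. No martingale is needed, no variance or expected error is estimated, and $K$ is never replaced by another kernel. The continuity of translation that justifies the move is the same fact that controls the bias.

The ingredients have earlier sources. Passing from a ratio to its numerator and denominator is standard; compare Devroye and Wagner (1980). Cells that are small relative to $h$ occur in Devroye (1983) and in Zhao (1985), where they are applied to step-function kernels. Zhao's Lemma 3 also uses the familiar combination of Hoeffding's inequality with a union bound over sets of cells. Our Lemma 3 is a form of the discretization of convolutions used in harmonic analysis; see Feichtinger (2026). The simplification comes from applying it directly to the signed empirical measure.

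Section 2 records the two classical facts and proves the comparison with a histogram. Section 3 deduces the Theorem.

## 2. SOME LEMMAS

We write $\|\cdot\|$ for the maximum norm on $R^r$, $\|\cdot\|_1$ for the $L_1$ norm with respect to Lebesgue measure, $I_A$ for the indicator of $A$, and $F_n$ for the empirical measure of $X_1,\ldots,X_n$. For a finite signed measure $\nu$, with total variation measure $|\nu|$, put

$$k_u(x)=h^{-r}K\Big(\frac{u-x}{h}\Big),\qquad T_h\nu(x)=\int k_u(x)\,\nu(du).$$

Since $\|k_u\|_1=1$, Fubini's theorem shows that $T_h\nu$ is defined almost everywhere and is integrable.

**Lemma 1** (Continuity of translation). *If $g\in L_1$, then $\|g(\cdot+v)-g\|_1\to0$ as $v\to0$.*

This is Proposition 8.5 of Folland (1999). Applied to $K$, it gives

$$\omega(\eta):=\sup_{\|v\|\le\eta}\|K(\cdot+v)-K\|_1\to0\qquad(\eta\to0). \tag{3}$$

If $\mu(du)=g(u)\,du$ with $g\in L_1$, then $T_h\mu(x)=\int K(v)g(x+hv)\,dv$. Lemma 1 and dominated convergence thus also give

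$$\|T_h\mu-g\|_1\le\int K(v)\,\|g(\cdot+hv)-g\|_1\,dv\to0\qquad(h\to0). \tag{4}$$

**Lemma 2** (Hoeffding's inequality). *If $V_1,\ldots,V_n$ are i.i.d. with values in $[-1,1]$, then for $t>0$,*

$$P\Big\{\frac1n\sum_{i=1}^nV_i-EV_1\ge t\Big\}\le e^{-nt^2/2}.$$

See Hoeffding (1963), Theorem 2.

**Lemma 3.** *Let $B_0,B_1,\ldots,B_N$ be a Borel partition of $R^r$ in which $B_1,\ldots,B_N$ are nonempty and have diameter at most $\eta h$. Every finite signed measure $\nu$ satisfies*

$$\|T_h\nu\|_1\le\sum_{j=1}^N|\nu(B_j)|+|\nu|(B_0)+\omega(\eta)\,|\nu|(R^r).$$

*Proof.* Pick $z_j\in B_j$ for $1\le j\le N$, and write

$$T_h\nu=\sum_{j=1}^N\nu(B_j)\,k_{z_j}+\int_{B_0}k_u\,\nu(du)+\sum_{j=1}^N\int_{B_j}(k_u-k_{z_j})\,\nu(du).$$

Each $k_u$ has norm one. For $u\in B_j$ with $j\ge1$, a change of variables gives

$$\|k_u-k_{z_j}\|_1=\Big\|K\Big(\cdot+\frac{u-z_j}{h}\Big)-K\Big\|_1\le\omega(\eta).$$

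The triangle inequality and Fubini's theorem now give the result. ∎

## 3. PROOF OF THE THEOREM

Dividing $Y$ and $\varepsilon$ by $M$, we may take $M=1$. Put

$$g=Qf,\qquad g_n=\frac1n\sum_{i=1}^nY_ik_{X_i},\qquad f_n=\frac1n\sum_{i=1}^nk_{X_i}.$$

We have $|Q_n|\le1$ and $g_n=Q_nf_n$, including where $f_n=0$. Hence $(Q_n-Q)f=(g_n-g)-Q_n(f_n-f)$, and

$$D(Q_n)\le\|g_n-g\|_1+\|f_n-f\|_1. \tag{5}$$

The second term is the case $Y\equiv1$ of the first, so it suffices to study the first.

Choose $t$ with $\sqrt{2c}<t<\varepsilon/2$, and define $\delta>0$ by $t+5\delta=\varepsilon/2$. By (3), fix $\eta>0$ with $\omega(\eta)\le\delta$. Fix also a cube, of side $L$ say, whose complement $B_0$ satisfies $F(B_0)\le\delta$. Divide this cube into disjoint subcubes $B_1,\ldots,B_N$ of side at most $\eta h$, where, by (iii),

$$N=\lceil L/(\eta h)\rceil^r=o(n).$$

Define the signed measures

$$\mu(A)=E[YI_A(X)]=\int_Ag(u)\,du,\qquad \nu(A)=\frac1n\sum_{i=1}^nY_iI_A(X_i)-\mu(A).$$

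Then $g_n-g=T_h\nu+(T_h\mu-g)$ and $|\nu|\le F_n+F$. By (4), the nonrandom quantity $\|T_h\mu-g\|_1$ is at most $\delta$ for all large $n$. For these $n$, Lemma 3 gives

$$
\begin{aligned}
\|g_n-g\|_1&\le\sum_{j=1}^N|\nu(B_j)|+F_n(B_0)+F(B_0)+3\delta\\
&\le\sum_{j=1}^N|\nu(B_j)|+F_n(B_0)-F(B_0)+5\delta\\
&=\max_{s\in\{-1,1\}^N}\Big\{\frac1n\sum_{i=1}^nV_s(X_i,Y_i)-EV_s(X,Y)\Big\}+5\delta,
\end{aligned} \tag{6}
$$

where

$$V_s(x,y)=I_{B_0}(x)+y\sum_{j=1}^Ns_jI_{B_j}(x).$$

The equality in (6) holds because the expression in braces is $F_n(B_0)-F(B_0)+\sum_{j=1}^Ns_j\nu(B_j)$.

The cells are disjoint, so $|V_s(X,Y)|\le1$. Applying Lemma 2 to each of the $2^N$ nonrandom functions $V_s$, we get

$$P\{\|g_n-g\|_1\ge\varepsilon/2\}\le2^Ne^{-nt^2/2}.$$

Taking $Y\equiv1$ gives the same bound for $\|f_n-f\|_1$ when $n$ is large. Since $N=o(n)$ and $t^2/2>c$, it follows from (5) that

$$P\{D(Q_n)\ge\varepsilon\}\le2^{N+1}e^{-nt^2/2}\le e^{-cn}$$

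for all large $n$. ∎
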